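# How many samples does input feature selection need? A two-thirds law

Claude

*Autonomous unpublished manuscript*

## Abstract

Input feature selection (IFS), in which a network shifts weight onto the inputs that matter, was proposed by Göring et al. (2025) as a central mechanism of feature learning. Their theorem on IFS assumes that the relevant inputs already carry larger weights than the others. We ask how much data creates this asymmetry. For $k$-sparse parity in $d$ dimensions and two-layer networks of sufficiently large polynomial width, we determine the threshold. It is the same for the Bayesian posterior, for its mean-field (MF) theory, and for any fixed number of rounds of automatic relevance determination (ARD). At low noise it is $P=d^{p_*}$ samples, with an explicit exponent $p_*$ at most $1/2$ below $(2k-1)/3$ and never above it. The kernel predictor needs $d^k$ samples, and the previous guarantee for this selection statistic was $d^{k-1+\delta}$. For ReLU and $k=4$ the transition is sharp at
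$$P_c=\Big(\frac{(\pi-3)^2}{2}\Big)^{1/3}d^{13/6}(\log d)^{1/6}.$$
We also find the phase boundary as a function of the noise.

## 1 Introduction

A network can only amplify the relevant inputs if the data first single them out. Göring et al. (2025) model the amplification in networks trained by stochastic gradient Langevin dynamics (SGLD). Their MF-ARD theory gives each input its own prior variance and updates it from the second moment $\langle w_j^2\rangle$ of that input's weights. Their Theorem 4.1 is set at infinite data and rests on a symmetry breaking hypothesis: after $O(1)$ updates, the second moments on the support $S$ of the target exceed all others by a fixed margin.

With finitely many samples, even the sign of this margin is in doubt. Irrelevant inputs correlate with the labels by chance, and the update rewards them too. So for which sample sizes $P$ and noise levels $\kappa$ is
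$$\min_{j\in S}\langle w_j^2\rangle>\max_{j\notin S}\langle w_j^2\rangle\ ?\tag{1}$$

### 1.1 Related work

Earlier results fall into two groups.

*(1) Kernel theories.* An inner-product kernel needs about $d^k$ samples to predict a degree-$k$ target (Ghorbani et al., 2021; Mei et al., 2022). The closest work to ours is Zhu et al. (2025), whose derivative-norm estimator is the MF score in (4) below. Their analysis covers general sparse polynomials, and for $k$-parity it detects the support from $d^{k-1+\delta}$ samples. Zhu et al. (2026) recover a subspace from the gradients of a kernel predictor when the fitted degrees already contain it, which is not the case for parity.

*(2) Network theories.* Guarantees for stochastic gradient methods on degree-$k$ targets also sit at $d^{k-1}$ samples, up to logarithms (Abbe et al., 2023; Kou et al., 2024). Specially designed algorithms do better: smoothing reaches $d^{k/2}$ for Gaussian single-index models (Damian et al., 2023), and Gaussian elimination solves noiseless parity. Our subject is what the posterior and the ARD update do unaided. Posteriors in which a few neurons specialise are studied by van Meegen & Sompolinsky (2024) and Rubin et al. (2025). We work in the wide regime, where the relevant effects are $1/N$ corrections (Zavatone-Veth et al., 2021).

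This paper makes three **contributions**.

- **An expansion of the relevance score.** We split $\langle w_j^2\rangle$ into a term common to all inputs, a signal and an explicit noise term (Proposition 3.2).
- **A two-thirds law.** We prove matching upper and lower bounds for (1). At low noise the exponent is strictly below $k-1$ for every $k\ge3$ (Theorem 4.1).
- **A phase diagram.** We give the threshold as a function of the noise and, for the ReLU task of Göring et al., its leading constant (Corollary 4.2).

## 2 Theory: One score for three models (SGLD, MF, MF-ARD)

### 2.1 The models

The inputs $x_1,\dots,x_P$ are independent and uniform on $\{\pm1\}^d$. The labels are $y_\mu=\chi_S(x_\mu)$, where $\chi_T(x)=\prod_{j\in T}x_j$ and $|S|=k$. The network is
$$f(x)=N^{-1/2}\sum_{i=1}^Na_i\phi(w_i\cdot x),\qquad a_i\sim\mathcal N(0,1),\quad w_{ij}\sim\mathcal N(0,1/d),$$
with $\phi$ Lipschitz. Other prior scales can be absorbed into $\phi$. Write $\varphi(w)=(\phi(w\cdot x_\mu))_{\mu\le P}$. We use the three models of Göring et al., with all data averages taken over the training set.

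The **SGLD posterior** is the prior reweighted by $\exp\big(-\sum_\mu(f(x_\mu)-y_\mu)^2/(2\kappa^2P)\big)$.

The **MF theory** with prior variances $v_j$ is the single-neuron law
$$-\ln p_{\rm MF}=\frac{a^2}2+\sum_j\frac{w_j^2}{2v_j}+\frac{a^2|\varphi|^2}{2N\kappa^2P}-\frac{a\,z\cdot\varphi}{\sqrt N}+\text{const},\qquad \kappa^2P\,z=y-\sqrt N\langle a\varphi\rangle.\tag{2}$$

A round of **MF-ARD** solves (2) and then sets
$$v_j\leftarrow\frac{\alpha_0/d+\frac N2\langle w_j^2\rangle}{\alpha_0+N/2},\tag{3}$$
with $\alpha_0>0$ fixed. Round 1 uses $v_j=1/d$ and is the plain MF theory.

### 2.2 The relevance score

Let $h(u)=\mathbb E[\phi(g)\phi(g')]=\sum_\ell h_\ell u^\ell$, where $g,g'$ are standard Gaussians with correlation $u$. Then $h_\ell\ge0$ and $h'(1)<\infty$. The neural network Gaussian process (NNGP) kernel matrix is $K_{\mu\nu}=h(x_\mu\cdot x_\nu/d)$.

> **Relevance score**
> $$G_j=y^\top AM_jAy-\vartheta\operatorname{tr}(AM_j),\tag{4}$$
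> $$A=(K+\kappa^2P\,I)^{-1},\qquad (M_j)_{\mu\nu}=d^{-1}x_{\mu j}x_{\nu j}\,h'(x_\mu\cdot x_\nu/d).$$
> Here $\vartheta=1$ for the SGLD posterior and $\vartheta=0$ for MF and MF-ARD.
>
> **Interpretation**
> - The first term measures the gain in fit from widening the prior of input $j$.
> - The second is the Occam factor. With $\vartheta=1$, $G_j$ is the usual ARD evidence gradient (MacKay, 1996; Rasmussen & Williams, 2006), up to a scale and a shift.

**Proposition 2.1.** *Fix $C_0$ and a round $t$, with $t=1$ for the SGLD posterior. There is $C$ such that, if $P\le d^{C_0}$, $d^{-C_0}\le\kappa\le1$ and $N\ge d^C$, then for every dataset*
$$N\big(d\langle w_j^2\rangle-1\big)=\mathrm{const}+t\,G_j+O(d^CN^{-1/4}),$$
*where the constant does not depend on $j$.*

This is a quantitative form of a standard $1/N$ expansion (see Appendix B.1). It turns (1) into a question about the order of the $G_j$.

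## 3 Problem: Chance correlations compete with the target

### 3.1 Scaling regime

Let $\mathcal L=\{\ell:h_\ell>0\}$ be the set of degrees present in the kernel.

**Assumption 3.1.** The set $\mathcal L$ is infinite, contains the fixed integer $k\ge2$, and contains $\ell$ whenever it contains $\ell+2$. As $d\to\infty$,
$$P=d^{p+o(1)},\qquad \kappa^2=d^{-s+o(1)},\qquad q:=\min(p,s)\in(0,k),\qquad p\notin\mathcal L.$$

For ReLU, $\mathcal L=\{0,1,2,4,6,\dots\}$, so every even $k$ is allowed. The kernel fits the degrees below $q$. The condition $q<k$ says that it does not fit the target.

### 3.2 Signal and noise

Put
$$\lambda_\ell=\ell!\,h_\ell\,d^{-\ell},\qquad \Gamma_*=\kappa^2P+\sum_{\ell>q}h_\ell,\qquad c_\ell=\frac{\lambda_\ell}{(\Gamma_*+P\lambda_\ell)^2},\qquad Z_T=\sum_\mu y_\mu\chi_T(x_\mu).$$

> **Signal and noise**
> $$\Delta=\frac{\lambda_kP^2}{\Gamma_*^2},\qquad V_j=\sum_{T\ni j,\ T\ne S,\ |T|\le q+2}c_{|T|}\,(Z_T^2-P),$$
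> $$\sigma_\ell^2=2P^2\binom{d-1}{\ell-1}c_\ell^2,\qquad \sigma^2=\sum_{1\le\ell\le q+2}\sigma_\ell^2.$$
>
> **Interpretation**
> - $\Delta$ is the advantage of a relevant input.
> - $V_j$ collects the chance correlations of the labels with monomials containing $x_j$. Its standard deviation is asymptotically $\sigma$.
> - $\Gamma_*$ is the effective ridge, to which the unfitted degrees contribute.

**Proposition 3.2.** *Under Assumption 3.1 there is $\delta>0$ such that, with probability tending to one, for all $j$ and both values of $\vartheta$,*
$$G_j=\mathrm{const}+\Delta\,\mathbf 1_{j\in S}+V_j+O\big(d^{-\delta}(\Delta+\sigma)\big).$$

The proof is in Appendix B.4. The common term can be polynomially larger than both $\Delta$ and $\sigma$, so estimating each $G_j$ to leading order is not enough. We work directly with the differences $G_i-G_j$.

### 3.3 Why two thirds

At low noise, $\Delta$ is of order $P^2d^{-k}$ and $\sigma_\ell$ is of order $d^{(\ell-1)/2}\min(P/d^\ell,\,d^\ell/P)$. Degrees far above $p$ are harmless because the kernel gives them little weight. Degrees far below $p$ are harmless because they are fitted, which removes their chance correlations from the residual. The noise therefore peaks near $\ell=p$, at roughly $\sqrt{P/d}$. Equating this with the signal gives $P\approx d^{(2k-1)/3}$.

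## 4 The onset of input feature selection

### 4.1 The threshold

The exact exponent accounts for the degrees being integers. Define
$$\Lambda(q)=\min_{\ell\in\mathcal L,\ \ell\ge1}\Big\{\frac{\ell+1}2+2(q-\ell)_+\Big\},$$
and let $p_*$ be the unique solution of $p_*+\Lambda(p_*)=k$.

**Theorem 4.1.** *Under Assumption 3.1 there is $C$ such that, for $N\ge d^C$, the following hold with probability tending to one. They hold for the SGLD posterior, the MF theory, and each fixed round of MF-ARD.*

1. *If $\Delta\ge3\sigma\log d$, then (1) holds.*
2. *If $\Delta\le\frac12\sigma\sqrt{\log d}$, then some irrelevant input has a larger $\langle w_j^2\rangle$ than every relevant input.*
3. *If $q>3/2$, then for each fixed $\epsilon>0$ these two conditions can be replaced by $\Delta\ge(1+\epsilon)\sigma\sqrt{2\log d}$ and $\Delta\le(1-\epsilon)\sigma\sqrt{2\log d}$.*

*In particular, selection succeeds for $p>p_c(s)$ and fails for $p<p_c(s)$, where*
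$$p_c(s)=\max\{p_*,\ k-\Lambda(s)\},\qquad \frac{2k-1}3-\frac12\le p_*\le\frac{2k-1}3.$$

*Proof.* See Appendix B.6. ∎

For ReLU the low-noise exponents are:

| $k$ | 2 | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|---|
| $p_*$ | 1 | 13/6 | 7/2 | 9/2 | 37/6 | 15/2 |
| $k-1$ | 1 | 3 | 5 | 7 | 9 | 11 |

### 4.2 Results: the phase diagram for 4-sparse parity

**Corollary 4.2.** *For ReLU and $k=4$,*
$$p_c(s)=\begin{cases}3&0<s\le1,\\ 5-2s&1\le s\le5/4,\\ 5/2&5/4\le s\le2,\\ 13/2-2s&2\le s\le13/6,\\ 13/6&s\ge13/6.\end{cases}$$
*For $s>13/6$, selection succeeds if $P\ge(1+\epsilon)P_c$ and fails if $P\le(1-\epsilon)P_c$, where*
$$P_c=\big((\pi-3)^2/2\big)^{1/3}d^{13/6}(\log d)^{1/6}.$$

Each fall in the boundary occurs when the noise becomes small enough for one more degree to be fitted. At high noise we recover the exponent $k-1$. More noise never lowers the exponent, so the helpful effect of noise that Göring et al. observe at $N=512$ has no counterpart at this level.

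### 4.3 Selection comes before prediction

**Corollary 4.3.** *Under Assumption 3.1, the overlap $m_S$ of the NNGP predictor with the target tends to zero in probability. Suppose that $p>p_c(s)$ and $N\ge d^C$. Keep the inputs whose $\langle w_j^2\rangle$ exceeds the median by more than half of the largest such excess, and refit the NNGP on these inputs with the same data. With probability tending to one, the kept set is $S$ and the generalisation error is $O(\kappa^2)$.*

Göring et al. describe IFS as following the onset of a non-zero $m_S$. In wide networks the inputs are ranked correctly while $m_S$ is still negligible.

## 5 Conclusion

In a wide two-layer network, the asymmetry that seeds IFS appears at about $d^{2k/3}$ samples. The threshold is set by the chance correlations of the degrees at the edge of what the kernel can fit. Lowering the noise moves that edge and lowers the threshold.

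Our results have limits. They concern posterior averages, parity targets and widths $N\ge d^C$, with a large constant $C$ that we have not optimised. Above the threshold, the margin in (1) after $t$ rounds is asymptotically $t\Delta/(Nd)$. This is far below the constant margin assumed by Göring et al. We do not prove that many further rounds of (3) amplify it to a constant, and Corollary 4.3 uses a thresholding step instead. The long-run ARD iteration and narrow networks remain open.

## References

- Abbe, Boix-Adserà, Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*.
- Burkholder (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1.
- Chernozhukov, Chetverikov, Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.
- Damian, Nichani, Ge, Lee (2023). Smoothing the landscape boosts the signal for SGD. *NeurIPS*.
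- Erdős, Knowles, Yau, Yin (2013). The local semicircle law for a general class of random matrices. *Electron. J. Probab.* 18.
- Ghorbani, Mei, Misiakiewicz, Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Göring, Mingard, Nam, Louis (2025). A simple mean field model of feature learning. arXiv:2510.15174.
- Kou, Chen, Gu, Kakade (2024). Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. arXiv:2404.12376.
- MacKay (1996). Bayesian non-linear modeling for the prediction competition. In *Maximum Entropy and Bayesian Methods*.
- van Meegen, Sompolinsky (2024). Coding schemes in neural networks learning classification tasks. arXiv:2406.16689.
- Mei, Misiakiewicz, Montanari (2022). Generalization error of random feature and kernel methods. *Appl. Comput. Harmon. Anal.* 59.
- Misiakiewicz, Saeed (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
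- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Rasmussen, Williams (2006). *Gaussian Processes for Machine Learning*. MIT Press.
- Rubin, Davidovich, Ringel (2025). Mitigating the curse of detail. arXiv:2512.04165.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Zavatone-Veth, Canatar, Ruben, Pehlevan (2021). Asymptotics of representation learning in finite Bayesian neural networks. *NeurIPS*.
- Zhu, Davis, Drusvyatskiy, Fazel (2025). Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277.
- Zhu, Davis, Drusvyatskiy, Fazel (2026). Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.

## A Additional background

### A.1 Notation and tools

Constants $C$ may change from line to line. We write $X\prec a$, or $X=O_\prec(a)$, if
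$$(\mathbb E|X|^m)^{1/m}\le C_{m,\epsilon}\,d^\epsilon a\qquad\text{for all }m\ge1,\ \epsilon>0,$$
uniformly in the sets and coordinates indexing $X$. Such bounds can be added and multiplied. By Markov's inequality, polynomially many variables with $X\prec a$ are simultaneously at most $d^\epsilon a$ with probability tending to one.

We use three standard facts.

**(T1) Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial of degree $L$ in independent uniform signs satisfies $\|f\|_m\le(m-1)^{L/2}\|f\|_2$ for $m\ge2$. We often apply this to test points, conditionally on the data.

**(T2) Leave-one-out concentration.** Let $Z$ depend on at most $P$ independent samples, and possibly on independent test points. Suppose that $Z-Z^{(\mu)}\prec a$ for every $\mu$, where $Z^{(\mu)}$ does not depend on $x_\mu$. Then
$$Z-\mathbb E_{\rm data}Z\prec\sqrt P\,a.$$
Indeed, the $\mu$-th Doob increment of $Z$ equals that of $Z-Z^{(\mu)}$, and the inequalities of Burkholder (1973) and Minkowski apply.

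**(T3) Matrix Chernoff bound** (Tropp, 2012). Let $Y_\mu$ be independent positive semidefinite $n_0\times n_0$ matrices with $\|Y_\mu\|\le b$ and $\sum\mathbb EY_\mu\succeq uI$. Then $\sum Y_\mu\succeq uI/2$ except with probability $n_0e^{-u/(8b)}$.

Leave-one-out analysis of kernel regression is standard (e.g. Misiakiewicz & Saeed, 2024). The self-improving estimates below are modelled on local laws for random matrices (Erdős et al., 2013).

### A.2 Exponents

The definitions give $\Gamma_*=d^{p-q+o(1)}$ and $\Delta=d^{2q-k+o(1)}$. For $\ell\in\mathcal L$ they give $\sigma_\ell=\Gamma_*^{-1}d^{(\ell-1)/2-|q-\ell|+o(1)}$.

The set $\mathcal L$ contains all even or all odd numbers, so it meets $(q,q+2]$. Hence each fixed $\ell>q+2$ has $\sigma_\ell\le d^{-1/2+o(1)}\sigma$, and
$$\sigma=\Gamma_*^{-1}d^{\,q-\Lambda(q)+o(1)},\qquad \Delta/\sigma=d^{\,p+\Lambda(q)-k+o(1)}.\tag{5}$$
Every term in the definition of $\Lambda(q)$ is at least $(q+1)/2$. Choosing $\ell\in\mathcal L\cap[q-\frac12,q+\frac32]$ gives an upper bound. Thus
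$$\Lambda(q)\ge\frac{q+1}2\quad(q>0),\qquad \Lambda(q)\le\frac{q+1}2+\frac34\quad(q>\tfrac12).\tag{6}$$

### A.3 Reduction to a polynomial kernel

Let $L=\lceil9p\rceil+3k+6$, let $h^L$ be the Taylor polynomial of $h$ of degree $L$, and put $\tau=\kappa^2P+\sum_{\ell>L}h_\ell$. Then $\tau\asymp1+\kappa^2P\asymp\Gamma_*$ and $P/\tau=d^{q+o(1)}$.

By Hoeffding's inequality, with probability tending to one $|x_\mu\cdot x_\nu|\le d^{2/3}$ for all $\mu\ne\nu$. Replace $h$ by $h^L$ and the ridge by $\tau$. This preserves the diagonals of $K+\kappa^2PI$ and of $M_i-M_j$, and changes the other entries by $O(d^{-L/3})$. So it changes $G_i-G_j$ by $O(P^3d^{-L/3})=O(\Delta/d)$. We make this replacement in A.4 and B.2–B.4.

In $(x\cdot x')^n$, the coefficient of $\chi_T(x)\chi_T(x')$ with $|T|=\ell$ vanishes unless $n-\ell$ is even and non-negative. It equals $\ell!$ if $n=\ell$, and it is always $O(d^{(n-\ell)/2})$. By the closure property of $\mathcal L$,
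$$h^L(x\cdot x'/d)=\sum_{T\in\mathcal T}\lambda_T\chi_T(x)\chi_T(x'),\qquad \mathcal T=\{T:|T|\in\mathcal L,\ |T|\le L\},$$
where $\lambda_T=\lambda_{|T|}(1+O(1/d))$ depends only on $|T|$.

Let $e_\ell$ be the corresponding coefficients of $d^{-1}(h^L)'$. The coefficient of $\chi_T(x)\chi_T(x')$ in $M_j$ is $e_{|T|-1}$ if $j\in T$, and $e_{|T|+1}$ otherwise. Fix $i\ne j$. Then $M_i-M_j$ has coefficients
$$\beta_T=b_{|T|}(\mathbf 1_{i\in T}-\mathbf 1_{j\in T}),\qquad b_\ell=e_{\ell-1}-e_{\ell+1}=\lambda_\ell(1+O(1/d))\quad(1\le\ell\le L),$$
supported on $\mathcal T$. The $\beta_T$ sum to zero within each degree, and $\sum_T|\beta_T|\le C/d$.

### A.4 Adding one sample

We work with $n$ samples. Every estimate in B.2–B.4 is asserted for all $n=P-O(1)$, so it can also be used with one sample removed. The points $x,x',x''$ are uniform and independent of each other and of the data. Sums over sets run over $\mathcal T$.

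Identify $\mathbb R^{\mathcal T}$ with the span of the $\chi_T$. Let $\Phi$ be the $n\times|\mathcal T|$ matrix $(\chi_T(x_\mu))$, and let $\mathcal K=\operatorname{diag}(\lambda_T)$. Then $A=(\Phi\mathcal K\Phi^\top+\tau I)^{-1}$. Define
$$\mathcal C=(\mathcal K^{-1}+\Phi^\top\Phi/\tau)^{-1},\qquad Q=\Phi^\top A\Phi,\qquad R=\mathcal C\mathcal K^{-1}=I-\mathcal KQ,$$
$$r_T=R\chi_T,\qquad \Gamma(x)=\tau+\mathcal C(x,x).$$
Here $\mathcal C$ is the posterior covariance, and $r_T$ is the residual of kernel regression with target $\chi_T$. Its Fourier coefficients are $\hat r_T(U)=\delta_{TU}-\lambda_UQ_{UT}$.

A superscript $+$ means that $x'$ has been added to the data. Block inversion gives
$$\begin{aligned}
Q^+_{TU}&=Q_{TU}+\frac{r_T(x')r_U(x')}{\Gamma(x')},&
(A^+\Phi^+\chi_T)_{n+1}&=\frac{r_T(x')}{\Gamma(x')},\\
r_T^+(x)&=r_T(x)-\frac{\mathcal C(x,x')r_T(x')}{\Gamma(x')},&
\Gamma^+(x)&=\Gamma(x)-\frac{\mathcal C(x,x')^2}{\Gamma(x')}.
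\end{aligned}\tag{7}$$

The score difference is $G_i-G_j=D-\vartheta H$, where
$$D=\sum_T\beta_TQ_{TS}^2,\qquad H=\sum_T\beta_TQ_{TT}.$$
Their increments involve
$$F(x)=\sum_T\beta_TQ_{TS}\,r_T(x),\qquad B(x,x')=\sum_T\beta_Tr_T(x)r_T(x').$$

Two symmetries preserve the law of the data and leave $A$ unchanged.

- **Flip.** Negating coordinate $l$ of every sample negates $Q_{TU}$ and $\hat r_T(U)$ exactly when $l\in T\triangle U$.
- **Swap.** Exchanging coordinates $i$ and $j$ permutes the index sets, and this permutation negates $\beta$.

Let $\bar\Gamma=\mathbb E\Gamma(x)$ at $n=P$, so that $\tau\le\bar\Gamma\le\tau+h(1)$. Put
$$g_T=\frac1{1+P\lambda_T/\bar\Gamma},\qquad \eta^2=\frac P{\tau^2}\sum_T\lambda_T^2g_T^2,\qquad \omega=\frac{\tau^2\sigma}P\asymp\Big(\sum_T\beta_T^2g_T^4\Big)^{1/2}.$$
Degree $\ell\in\mathcal L$ contributes order $\tau^{-1}u/(1+u)^2$ to $\eta^2$, where $u=P\lambda_\ell/\tau=d^{q-\ell+o(1)}$. So $\eta^2\le C/\tau$. Moreover $\eta$ is polynomially small: either $p>s$ and $\tau$ is polynomially large, or $q=p\notin\mathcal L$.

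Fix $\varepsilon=d^{-\delta}$, with $\delta>0$ small enough that $\eta$, $P\lambda_k/\tau$, $\sqrt{\tau/P}$ and $d^{-1/4}$ are all $O(\varepsilon)$.

## B Proofs

### B.1 From weights to scores

*Proof of Proposition 2.1.* Put $\tau_0=\kappa^2P$ and $K_v=\mathbb E[\varphi\varphi^\top]$ for $w\sim\mathcal N(0,\operatorname{diag}v)$. Differentiating the Gaussian density gives
$$\operatorname{Cov}(w_j^2,\varphi\varphi^\top)=2v_j^2\,\partial_{v_j}K_v.$$
It also shows that the first two derivatives of $K_v$ are $O(d^C)$ on $[1/(2d),2/d]^d$.

The entry $(K_v)_{\mu\nu}$ depends only on $\sum_lv_l$ and $\sum_lv_lx_{\mu l}x_{\nu l}$. At the isotropic point the chain rule therefore gives $d^{-1}\partial_{v_j}K_v=M_j+M_0$, with $M_0$ independent of $j$. For entries with $x_\mu=\pm x_\nu$ this is immediate, since neither $\partial_{v_j}K_v$ nor $M_j$ then depends on $j$.

**1. SGLD posterior.** After integrating out the $a_i$, the posterior is the prior reweighted by $\mathcal Z(\hat K)$, where
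$$\hat K=\frac1N\sum_i\varphi(w_i)\varphi(w_i)^\top,\qquad \mathcal Z(K)=\det(K+\tau_0I)^{-1/2}e^{-y^\top(K+\tau_0I)^{-1}y/2}.$$
Gaussian integration by parts gives
$$N(d\langle w_j^2\rangle-1)=\big\langle\operatorname{tr}[\nabla\log\mathcal Z(\hat K)\,\hat E_j]\big\rangle,\qquad \hat E_j=\frac1N\sum_iw_{ij}\,\partial_{w_{ij}}\big(\varphi(w_i)\varphi(w_i)^\top\big).$$
The prior means of $\hat K$ and $\hat E_j$ are $K$ and $2(M_j+M_0)$. Also $\nabla\log\mathcal Z(K)=\frac12(Ayy^\top A-A)$. On positive semidefinite matrices this gradient has norm and Lipschitz constant at most $d^C$.

The entries of $\hat K$ and $\hat E_j$ are averages of independent sub-exponential variables. By Bernstein's inequality, all are within $N^{-1/4}$ of their means outside an event of prior probability $CP^2e^{-c\sqrt N}$. On the good event, the trace equals $G_j+\text{const}+O(d^CN^{-1/4})$ and $\mathcal Z\ge e^{-d^C}$. Everywhere $\mathcal Z\le e^{d^C}$. By Cauchy–Schwarz the bad event contributes at most $e^{d^C-c\sqrt N}$, which is negligible for large enough polynomial $N$.

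**2. MF theory.** Let $Z_1(z)$ normalise (2). It is finite, even and log-convex in $z$. The self-consistency equation says that $z$ minimises
$$\tfrac12\tau_0|z|^2-z\cdot y+N\log Z_1(z).$$
So $z$ exists and is unique. Since $z\cdot\nabla\log Z_1\ge0$, it satisfies $|z|\le|y|/\tau_0$.

Put $u=1+|\varphi|^2/(N\tau_0)$. Then $\sqrt N\,\mathbb E[a\mid w]=z\cdot\varphi/u$. Since $|\varphi|^2\le d^C(1+|w|^2)$, the weight of $w$ relative to its prior is
$$u^{-1/2}e^{(z\cdot\varphi)^2/(2Nu)}=1+\frac{(z\cdot\varphi)^2-|\varphi|^2/\tau_0}{2N}+O(d^C/N^2)$$
in $L^2$ of the prior, uniformly for $v\in[1/(2d),2/d]^d$. Thus $y-\tau_0z=K_vz+O(d^C/N)$, and
$$N(\langle w_j^2\rangle-v_j)=v_j^2\big[z^\top(\partial_{v_j}K_v)z-\tau_0^{-1}\partial_{v_j}\operatorname{tr}K_v\big]+O(d^C/N).$$
The derivative of the trace does not depend on $j$. This proves the case $t=1$.

**3. Further rounds.** The update (3) sets $v_j-1/d$ equal to $(1+O(1/N))(\langle w_j^2\rangle-1/d)$. By induction, $v$ stays within $O(d^C/N)$ of the isotropic point for any fixed number of rounds. By step 2, each round then adds $\text{const}+G_j+O(d^C/N)$ to $N(d\langle w_j^2\rangle-1)$. ∎

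### B.2 A priori bounds

**Lemma B.1.** *We have $\mathcal C(x,x')\prec\eta\tau/\sqrt P$, $\ r_T(x)\prec g_T$ and $B(x,x')\prec\omega$.*

*Proof.* Let $\theta=d^\epsilon$ and $E=(P/\tau)I+\theta\mathcal K^{-1}$. Write $\Phi_\mu$ for the $\mu$-th row of $\Phi$, as a column vector. Apply (T3) to
$$Y_\mu=E^{-1/2}\big(\Phi_\mu\Phi_\mu^\top/\tau+\theta\mathcal K^{-1}/n\big)E^{-1/2}.$$
Their means sum to at least $(n/P)I$, and $\|Y_\mu\|\le h(1)/(\theta\tau)+1/n$. Outside an event of superpolynomially small probability, we get $\theta\mathcal C^{-1}\succeq E/3$, and hence
$$\mathcal C\preceq3\theta\operatorname{diag}(\lambda_Tg_T).$$
Always $\mathcal C\preceq\mathcal K$. Therefore $\|\mathcal C\|\prec\tau/P$ and $\|\mathcal C\|_{\rm HS}\prec\eta\tau/\sqrt P$. The first claim follows from (T1).

Write $R=I-\mathcal J\Phi$ with $\mathcal J=\mathcal C\Phi^\top/\tau$. Since $\Phi^\top\Phi/\tau\preceq\mathcal C^{-1}$, we have $\|\mathcal J\|^2\le\|\mathcal C\|/\tau\prec1/P$. The two expressions for $R$ give
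$$\|r_T\|\le\min\{\|\mathcal C\|/\lambda_T,\ 1+\sqrt n\|\mathcal J\|\}\prec g_T.$$
With (T1), this is the second claim.

Let $\beta^\ell$ be the degree-$\ell$ block of $\operatorname{diag}(\beta_T)$, so that $B=\sum_\ell R\beta^\ell R^\top$. The expression $R=\mathcal C\mathcal K^{-1}$ gives
$$\|R\beta^\ell R^\top\|_{\rm HS}\prec\big(\tau/(P\lambda_\ell)\big)^2\|\beta^\ell\|_{\rm HS}.$$
The other expression gives
$$\|R\beta^\ell R^\top\|_{\rm HS}\le\|\beta^\ell\|_{\rm HS}+2\|\mathcal J\|\,\|\Phi\beta^\ell\|_{\rm HS}+\|\mathcal J\|^2\|\Phi\beta^\ell\Phi^\top\|_{\rm HS}.$$
Here $\|\Phi\beta^\ell\|_{\rm HS}=\sqrt n\|\beta^\ell\|_{\rm HS}$. The matrix $\Phi\beta^\ell\Phi^\top$ has zero diagonal, because $\operatorname{tr}\beta^\ell=0$. Its other entries are $\prec\|\beta^\ell\|_{\rm HS}$ by (T1). So this second bound is $\prec\|\beta^\ell\|_{\rm HS}$.

Taking the better bound in each degree gives $\|B\|_{\rm HS}\prec\omega$. Now apply (T1). ∎

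### B.3 Concentration of the posterior covariance

**Lemma B.2.** *After decreasing $\delta$ if necessary, $\bar\Gamma=\Gamma_*(1+O(\varepsilon))$. Moreover,*
$$\Gamma(x)=\bar\Gamma+O_\prec(\eta^2\tau/\sqrt P),\qquad Q_{TU}=\delta_{TU}\frac{Pg_T}{\bar\Gamma}+O_\prec\Big(\frac{\sqrt P\,g_Tg_U}\tau\Big),$$
$$r_T(x)=g_T\chi_T(x)+O_\prec(\eta g_T).$$

*Proof.* By flips, $\mathbb E\mathcal C$ is diagonal, so $\mathbb E_{\rm data}\Gamma(x)$ does not depend on $x$. By (7) and Lemma B.1, one sample changes $\Gamma(x)$ by $O_\prec(\eta^2\tau/P)$. The estimate for $\Gamma(x)$ follows from (T2).

One sample changes $Q_{TU}$ by $O_\prec(g_Tg_U/\tau)$, so $Q_{TU}-\mathbb EQ_{TU}\prec\sqrt Pg_Tg_U/\tau$. For $T\ne U$ the mean vanishes by a flip. For $T=U$, exchangeability of the samples and (7) give
$$\mathbb EQ^+_{TT}=(n+1)\,\mathbb E\frac{\chi_T(x)r_T(x)}{\Gamma(x)}=\frac P{\bar\Gamma}\big(1-\lambda_T\mathbb EQ_{TT}\big)+O_\prec(\sqrt Pg_T/\tau).$$
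Replacing $Q^+_{TT}$ by $Q_{TT}$ on the left costs $O_\prec(g_T^2/\tau)$. Solving for $\mathbb EQ_{TT}$ gives the estimate for $Q$. Consequently
$$\hat r_T(U)=\delta_{TU}\,g_T+O_\prec\big(g_T\,\lambda_Ug_U\sqrt P/\tau\big).\tag{8}$$
Summing squares over $U$ and using (T1) gives the estimate for $r_T$.

Since $\lambda_Tg_T\le\bar\Gamma/P$, (8) also gives $\hat r_T(T)=g_T(1+O_\prec(P^{-1/2}))$. Therefore
$$\bar\Gamma=\tau+\sum_T\lambda_T\,\mathbb E\hat r_T(T)=\tau+\sum_T\lambda_Tg_T+O_\prec(P^{-1/2}).$$
If $p>s$, then $\kappa^2P$ is polynomially large and dominates both $\bar\Gamma$ and $\Gamma_*$. Otherwise $q\notin\mathcal L$, and $g_T$ is polynomially close to $\mathbf 1_{|T|>q}$. In both cases the claim on $\bar\Gamma$ follows. ∎

**Lemma B.3.** *Let $B^0(x,x')=\sum_T\beta_Tg_T^2\chi_T(x)\chi_T(x')$. Then*
$$B(x,x)\prec\eta\omega,\qquad B(x,x')-B^0(x,x')\prec\varepsilon\omega.$$

*Proof.* **1. Fluctuations.** By (7), adding the sample $x''$ changes $B(x,x')$ by
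$$-\frac{\mathcal C(x,x'')B(x'',x')+\mathcal C(x',x'')B(x,x'')}{\Gamma(x'')}+\frac{\mathcal C(x,x'')\,\mathcal C(x',x'')\,B(x'',x'')}{\Gamma(x'')^2}.$$
Suppose that $B(x,x)\prec a$. This holds for $a=1$ by Lemma B.1. Then the change is $O_\prec(\eta\omega/\sqrt P+\eta^2a/P)$, and the same bound holds when $x'=x$.

By flips, $\mathbb EB$ is diagonal in the Fourier basis. By the swap, its trace vanishes. Hence $\mathbb E_{\rm data}B(x,x)=0$, and (T2) gives
$$B(x,x)\prec\eta\omega+\eta^2a/\sqrt P.$$
Finitely many iterations yield $B(x,x)\prec\eta\omega$. Applying (T2) once more gives $B(x,x')-\mathbb E_{\rm data}B(x,x')\prec\eta\omega$.

**2. The mean.** The diagonal entries of $B$ are $B_{UU}=\sum_T\beta_T\hat r_T(U)^2$. If $U$ contains both or neither of $i,j$, then $\mathbb EB_{UU}=0=\beta_U$ by the swap. There are $O(d^{\ell-1})$ other sets $U$ of degree $\ell$. For these, (8) and $\sum|\beta_T|\le C/d$ give
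$$\mathbb EB_{UU}=\beta_Ug_U^2\big(1+O_\prec(P^{-1/2})\big)+O_\prec\Big(\frac{P\lambda_U^2g_U^2}{d\,\tau^2}\Big).$$
The first error has Euclidean norm $O_\prec(\omega/\sqrt P)$ over $U$.

If $q<1$, then $P\lambda_U/\tau=O(1)$ for these $U$, so the second error has norm $O_\prec(\omega/d)$. If $q\ge1$, its norm in degree $\ell$ is
$$\prec P^{-1}d^{(\ell-3)/2-2(\ell-q)_+}\le P^{-1}d^{(q-3)/2}.$$
By (5) and (6), $\omega\ge P^{-1}d^{q/2-5/4-o(1)}$, so this norm is $\prec d^{-1/4}\omega$.

Thus $\|\mathbb EB-B^0\|_{\rm HS}\prec\varepsilon\omega$, and (T1) finishes the proof. ∎

### B.4 Expansion of the score

Put $\Xi=\Delta+\sigma$ and
$$F^0(x)=\frac1{\bar\Gamma}\sum_\nu B^0(x,x_\nu)y_\nu,\qquad D^0=\frac1{\bar\Gamma^2}\sum_{\mu\ne\nu}y_\mu y_\nu B^0(x_\mu,x_\nu).$$

**Lemma B.4.** *We have $D-D^0\prec\varepsilon\Xi$ and $H\prec\varepsilon\sigma$.*

*Proof.* We use $|\beta_S|\le C\lambda_k\asymp\tau^2\Delta/P^2$ and $g_S=1+O(\varepsilon)$. By Lemma B.2, the latter implies $r_S(x)=\chi_S(x)+O_\prec(\varepsilon)$. Direct calculation gives
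$$\mathbb E_{\rm data}F^0(x)=\frac{n\beta_Sg_S^2}{\bar\Gamma}\chi_S(x),\qquad \mathbb ED^0=\frac{n(n-1)\beta_Sg_S^2}{\bar\Gamma^2}.$$
By (T1), $B^0(x,x')\prec\omega$. Then (T2) gives $F^0(x)\prec\tau\Xi/\sqrt P$.

Suppose that, for some $a\ge\Xi$,
$$F(x)\prec\tau a/\sqrt P\qquad\text{and}\qquad\mathbb ED\prec a.\tag{9}$$
This holds for $a=d^C$. We show that it improves itself.

**1. The mean of $F$.** By flips, $\mathbb E_{\rm data}F(x)=\mathbb E\hat F(S)\,\chi_S(x)$. From the formula for $\hat r_T(S)$ we get the exact identity
$$\hat F(S)=\beta_SQ_{SS}-\lambda_SD.$$
Lemma B.2 and $\lambda_S=O(\varepsilon\tau/P)$ now give
$$\mathbb E\hat F(S)=\beta_SP/\bar\Gamma+O_\prec(\varepsilon\tau a/P).\tag{10}$$

**2. The fluctuations of $F$.** By (7), adding $x'$ changes $F(x)-F^0(x)$ by
$$\Big[\frac{r_S(x')B(x,x')}{\Gamma(x')}-\frac{\chi_S(x')B^0(x,x')}{\bar\Gamma}\Big]-\frac{\mathcal C(x,x')F(x')}{\Gamma(x')}-\frac{r_S(x')\,\mathcal C(x,x')\,B(x',x')}{\Gamma(x')^2}.$$
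By Lemmas B.1–B.3, the bracket and the last term are $O_\prec(\varepsilon\omega/\tau)=O_\prec(\varepsilon\tau\sigma/P)$. By (9), the middle term is $O_\prec(\varepsilon\tau a/P)$. Combining (T2) with (10),
$$F(x)-F^0(x)\prec\varepsilon\tau a/\sqrt P.\tag{11}$$

**3. The mean of $D$.** Write $D^+=\sum_\mu y_\mu\sum_T\beta_TQ^+_{TS}(A^+\Phi^+\chi_T)_\mu$. Exchangeability and (7) give
$$\mathbb ED^+=(n+1)\,\mathbb E\Big[\chi_S(x)\Big(\frac{F(x)}{\Gamma(x)}+\frac{r_S(x)B(x,x)}{\Gamma(x)^2}\Big)\Big].$$
Replacing $\Gamma(x)$ by $\bar\Gamma$ in the first term costs
$$O_\prec\Big(P\cdot\frac{\tau a}{\sqrt P}\cdot\frac{\eta^2}{\tau\sqrt P}\Big)=O_\prec(\eta^2a).$$
The second term contributes $O_\prec(P\eta\omega/\tau^2)=O_\prec(\eta\sigma)$. By (10),
$$\mathbb ED=\beta_SP^2/\bar\Gamma^2+O_\prec(\varepsilon a)=\mathbb ED^0+O_\prec(\varepsilon a).\tag{12}$$

By (11) and (12), (9) holds with $a$ replaced by $\Xi+\varepsilon a$. After finitely many iterations, (9)–(12) hold with $a=\Xi$.

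**4. The fluctuations of $D$.** Adding $x$ changes $D-D^0$ by
$$\frac{2r_S(x)F(x)}{\Gamma(x)}-\frac{2\chi_S(x)F^0(x)}{\bar\Gamma}+\frac{r_S(x)^2B(x,x)}{\Gamma(x)^2}\prec\frac{\varepsilon\Xi}{\sqrt P}.$$
The first claim follows from (T2) and (12).

**5. The Occam factor.** By the swap, $\mathbb EH=0$. Adding $x$ changes $H$ by $B(x,x)/\Gamma(x)\prec\eta\tau\sigma/P$. Since $\eta^2\le C/\tau$, (T2) gives $H\prec\sqrt{\tau/P}\,\sigma$. ∎

*Proof of Proposition 3.2.* At $n=P$,
$$D^0=\sum_T(\mathbf 1_{i\in T}-\mathbf 1_{j\in T})\frac{b_{|T|}}{(\bar\Gamma+P\lambda_T)^2}(Z_T^2-P).$$
By Lemma B.2, the fraction equals $c_{|T|}(1+O(\varepsilon))$. Since $Z_S=P$, the term $T=S$ is $(\mathbf 1_{i\in S}-\mathbf 1_{j\in S})\Delta(1+O(\varepsilon))$.

For $T\ne S$, the variables
$$Z_T^2-P=\sum_{\mu\ne\nu}\chi_{T\triangle S}(x_\mu)\chi_{T\triangle S}(x_\nu)$$
are centred and orthogonal, with variance $2P(P-1)$. By (T1), the degree-$\ell$ part of their contribution is $O_\prec(\sigma_\ell)$. So replacing the fractions by $c_{|T|}$ and dropping the degrees above $q+2$ costs $O_\prec(\varepsilon\sigma)$. With Lemma B.4,
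$$G_i-G_j=\Delta(\mathbf 1_{i\in S}-\mathbf 1_{j\in S})+V_i-V_j+O_\prec(\varepsilon\Xi).$$
Fix $j$, take a union bound over $i$, halve $\delta$, and add the truncation error from A.3. ∎

### B.5 The largest irrelevant score

**Lemma B.5.** *Let $\Theta=\max_{j\notin S}V_j$. With probability tending to one,*
$$\tfrac34\sigma\sqrt{\log d}\le\Theta\le2\sigma\log d.$$
*If $q>3/2$, then $\Theta=(1+o_{\mathbb P}(1))\,\sigma\sqrt{2\log d}$.*

*Proof.* Write $V_j=V_j'+V_j''$, where $V'_j$ is the term $T=\{j\}$. Put $\sigma''=(\sigma^2-\sigma_1^2)^{1/2}$. We first show that, if $\sigma''>0$,
$$\max_{j\notin S}\,(\pm V''_j/\sigma'')=\sqrt{2\log d}+O_{\mathbb P}(1)\qquad\text{for each choice of sign.}\tag{13}$$
We use Lindeberg's method with a smoothed maximum, as in Chernozhukov et al. (2013). Rescale so that $\sigma''=1$. Sums over $T$ now have $2\le|T|\le q+2$, and $2P^2\sum_{T\ni j}c_{|T|}^2=1$.

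**1. Martingale structure.** Let $Z_T^{n}$ be the partial sum of $Z_T$ over the first $n$ samples. The vector $(V_j'')_{j\notin S}$ is the sum over $n\le P$ of the martingale increments
$$\xi_{nj}=2\sum_{T\ni j}c_{|T|}Z_T^{n-1}\chi_{T\triangle S}(x_n).$$
By (T1), $\xi_{nj}\prec P^{-1/2}$. The conditional covariance of $\xi_n$ is
$$\Sigma_{n,jl}=4\sum_{T\ni j,l}c_{|T|}^2(Z_T^{n-1})^2.$$
Put $u_n=2(n-1)/P^2$. For $j\ne l$, the sets containing both indices form a fraction $O(1/d)$ of those containing $j$, so $\Sigma_{n,jl}\prec1/(dP)$. For $j=l$, each degree has at least $d-1$ sets containing $j$. Orthogonality and (T1) then give
$$\Sigma_{n,jj}-u_n\prec P\Big(\sum_{T\ni j}c_{|T|}^4\Big)^{1/2}\le\frac{C}{\sqrt d\,P}.$$

**2. Gaussian comparison.** Let $\psi$ have three bounded derivatives, and put
$$\Psi(\xi)=\psi\Big(\frac1{\log d}\log\sum_je^{\xi_j\log d}\Big).$$
The argument of $\psi$ is within $1$ of $\max_j\xi_j$. The absolute values of the second derivatives of $\Psi$ sum to $O(\log d)$, and those of the third derivatives sum to $O(\log^2d)$.

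Replace $\xi_P,\xi_{P-1},\dots$ in turn by independent $\mathcal N(0,u_nI)$ vectors. In each Taylor expansion the first-order terms have mean zero. By step 1, the other terms change $\mathbb E\Psi$ by $O_\prec(d^{-1/2}+P^{-1/2})=o(1)$ in total.

Since $\sum_nu_n=1-1/P$, the Gaussian sum has $d-k$ independent coordinates of that variance. Their maximum is $\sqrt{2\log d}+O_{\mathbb P}(1)$. Taking $\psi$ to be translates of a smooth step proves (13).

**3. The linear term.** The same comparison applies to $\pm Z_{\{j\}}/\sqrt P$, whose increments are independent with covariance $I/P$. Now
$$V'_j=\frac{\sigma_1}{\sqrt2}\Big(\frac{Z_{\{j\}}^2}P-1\Big).$$
So $V'_j\ge-\sigma_1$ and $\max_{j\notin S}V'_j=(1+o_{\mathbb P}(1))\sqrt2\,\sigma_1\log d$.

**4. Conclusion.** Adding the two maxima gives the upper bound. If $\sigma_1\le\sigma''$, evaluating $V_j$ where $V''_j$ is largest gives $\Theta\ge(1-o_{\mathbb P}(1))\sigma\sqrt{\log d}$. Otherwise, evaluating it where $V'_j$ is largest and using (13) for $-V''$ gives $\Theta\ge(1-o_{\mathbb P}(1))\sigma\log d$.

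If $q>3/2$, the minimum defining $\Lambda(q)$ is not attained at $\ell=1$, because $\mathcal L$ contains $2$ or $3$. Then $\sigma_1/\sigma$ is polynomially small, and (13) gives the last claim. ∎

### B.6 The threshold

*Proof of Theorem 4.1.* Choose the width exponent $C$ so large that the error in Proposition 2.1 is $O(\Delta/d)$. For each of the $k$ indices $i\in S$, Chebyshev's inequality gives $V_i=O_{\mathbb P}(\sigma)$. By Propositions 2.1 and 3.2, for each $i\in S$,
$$\frac{Nd}t\Big(\langle w_i^2\rangle-\max_{j\notin S}\langle w_j^2\rangle\Big)=\Delta(1+o_{\mathbb P}(1))-\Theta+O_{\mathbb P}(\sigma).$$
Statements 1–3 follow from Lemma B.5.

By (5), $\Delta/\sigma$ is polynomially large if $p+\Lambda(q)>k$ and polynomially small if $p+\Lambda(q)<k$. The function $\Lambda$ is continuous and non-decreasing, so $\Lambda(q)=\min\{\Lambda(p),\Lambda(s)\}$. The two conditions are therefore $p>p_c(s)$ and $p<p_c(s)$.

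The bounds on $p_*$ follow from (6) when $p_*>1/2$. Since $\Lambda(q)\le3/2$ for $q\le1$, the only other case is $k=2$ and $p_*=1/2$, where they also hold. ∎

*Proof of Corollary 4.2.* For ReLU,
$$h(u)=\frac{\sqrt{1-u^2}+u(\pi-\arccos u)}{2\pi}=\frac1{2\pi}+\frac u4+\frac{u^2}{4\pi}+\frac{u^4}{48\pi}+\cdots,\qquad h(1)=\frac12.$$
For $q\le5/2$ we have $\Lambda(q)=\min\{1+2(q-1)_+,\ \frac32+2(q-2)_+\}$. This gives $p_*=13/6$ and the stated boundary.

Let $s>13/6$. It remains to treat $p=13/6$. Then
$$\Gamma_*\to\frac14-\frac3{4\pi}=\frac{\pi-3}{4\pi},\qquad\lambda_2=\frac1{2\pi d^2},\qquad\lambda_4=\frac1{2\pi d^4},\qquad\sigma\sim\sigma_2\sim\frac{\sqrt{2d}}{P\lambda_2}.$$
Hence
$$\frac{\Delta}{\sigma\sqrt{2\log d}}\sim\frac{P^3}{8\pi^2\Gamma_*^2\,d^{13/2}\sqrt{\log d}}\sim\Big(\frac P{P_c}\Big)^3,$$
and statement 3 of Theorem 4.1 applies. ∎

*Proof of Corollary 4.3.* The overlap $m_S$ is $y^\top Ay$ times the eigenvalue of the kernel on $\chi_S$. This eigenvalue is at most $h(1)/\binom dk$. By A.3, $y^\top Ay\le2P/\tau$ with probability tending to one. So $m_S\le d^{q-k+o(1)}$.

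If $p>p_c(s)$, then $\max_j|V_j|=o_{\mathbb P}(\Delta)$ by (5) and (T1). By Propositions 2.1 and 3.2, the excess of $\langle w_j^2\rangle$ over the median is $t\Delta(\mathbf 1_{j\in S}+o_{\mathbb P}(1))/(Nd)$, uniformly in $j$. So the kept set is $S$.

The refitted kernel is $h(x_S\cdot x'_S/k)$. Its eigenvalue on $\chi_S$ is at least $k!\,h_k/k^k$, so $\chi_S$ has bounded norm in its reproducing kernel Hilbert space. Comparing with $\chi_S$ in the ridge objective shows that the mean squared training error is $O(\kappa^2)$. With probability tending to one, each of the $2^k$ patterns of $x_S$ makes up at least a fraction $2^{-k-1}$ of the data. The generalisation error is then at most twice the training error. ∎
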